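# Robust Fuzzy Extractors with Decoys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust extractor turns an $n$-bit secret of min-entropy $m$ into an $\ell$-bit key and a public helper string, and withstands an unbounded adversary who rewrites the helper string. Without set-up assumptions, this is impossible when $m<n/2$. We ask what changes if the generation procedure can draw further samples, or *decoys*, from the distribution of the secret as the adversary sees it, while the reproduction procedure knows nothing about that distribution.

Let $\varepsilon,\delta<1/4$ be the uniformity and robustness errors. If reproduction only has to return the original key or reject, decoys remove the $n/2$ barrier. We extract $m-O(\log\frac{n}{\varepsilon\delta})$ bits, even against an adversary who sees the key, and extend the construction to noisy secrets. This construction is nonexplicit; an explicit one needs entropy $O(\ell+\log\frac{n}{\varepsilon\delta})$. Both use a number of samples and helper bits exponential in $\ell$, which we prove unavoidable once $\ell\ge 2m-n+6$. If every change to the helper string must be detected, then even a generation procedure that knows the entire distribution extracts fewer than $2m-n+4\delta(n-m)+7$ bits.

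## 1 Introduction

Dana makes up a passphrase $w$ to protect her files. She runs a procedure $\mathsf{Gen}$, which gives her a nearly uniform key $R$ and a helper string $P$. She stores $P$ next to the files, and later recomputes the key as $\mathsf{Rep}(w,P)$. Meanwhile, an adversary may observe the key in use and replace $P$. A *post-application robust* extractor ensures that Dana is not tricked into using a different key. It is *fuzzy* if it also works when she mistypes $w$ slightly.

The usual definition gives the two procedures the same knowledge of the source: a single sample. But Dana knows more on the first day than she does later. Having just made up one passphrase, she can make up others in the same way. Later she remembers only $w$, and runs software that was written before her method of choosing passphrases was fixed. Can she turn her initial knowledge into robustness?

Against a passive adversary this question does not arise, because whatever $\mathsf{Gen}$ knows about the distribution can be written into $P$. An active adversary, however, can replace that description with one of a different distribution. Thus $\mathsf{Gen}$ has no evident way to pass on what it knows.

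**Prior Work.** Fuzzy extractors were introduced in [DORS08], and robust ones in [BDKOS05, DKRS06]. For an $n$-bit secret of min-entropy $m$, the construction of [DKRS06] extracts about $2m-n$ bits with *pre-application* robustness, where the adversary does not see $R$. Kanukurthi and Reyzin [KR08] extract about $m-n/2$ bits with post-application robustness (see also [DKKRS12]). Nothing can be extracted when $m<n/2$ [DS02, DW09].

Known ways around this barrier include interaction [RW03, DW09], a trusted random string independent of the source [CDFPW08], random oracles [BDKOS05], and computational assumptions with a reference string [FT21]. One can also bound the complexity of the source in advance [TV00]. We use none of these. Fuller, Reyzin and Smith [FRS20] study fuzzy extractors for a known distribution, but there both procedures are tailored to it.

Our model is closest to black-box steganography, where the encoder can sample a distribution and the decoder need not [HLvA02, DIRR05]. Hiding a secret among decoys recalls fuzzy vaults [JS06] and honeywords [JR13]. A combinatorial precursor is the Erdős–Hajnal problem of finding graphs in which every vertex set of modest size contains both a large clique and a large independent set [ABS21]. Since a clique and an independent set share at most one vertex, hiding $w$ in one or the other authenticates a bit.

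**Our Results.** We distinguish two requirements. *Strict robustness*, the notion in [DKRS06, KR08], asks $\mathsf{Rep}$ to reject every modified helper string. *Key robustness*, the usual notion for key agreement [DW09], asks it to return the original key or reject. Without decoys, both are subject to the $n/2$ barrier. With decoys, they behave very differently.

In Section 3 we extract $m-O(\log\frac{n}{\varepsilon\delta})$ bits with post-application key robustness, with no condition on $m/n$. The decoys must come from the distribution of $w$ given the adversary's prior knowledge. This construction is nonexplicit. Section 3.1 gives an explicit one that needs entropy $O(\ell+\log\frac{n}{\varepsilon\delta})$ and expected time $\mathrm{poly}(2^\ell n/\varepsilon\delta)$. For logarithmic key length and inverse-polynomial errors, it thus runs in expected polynomial time and needs entropy $O(\log n)$ in place of $n/2$.

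These constructions are impractical for long keys, because the number of samples and the length of $P$ grow as $2^\ell$. In Section 4 we show that both costs are inherent once $\ell\ge 2m-n+6$. We also show that strict robustness permits fewer than $2m-n+4\delta(n-m)+7$ bits, even if $\mathsf{Gen}$ knows the distribution completely.

In Section 5 we extend the nonexplicit construction to tolerate distance $t$ in any metric. Up to the same logarithmic term, the cost is $\log B$ bits, where $B$ bounds the size of a ball of radius $2t$.

## 2 Preliminaries

**Notation.** Logarithms are binary, $[N]=\{1,\dots,N\}$, $U_\ell$ is uniform on $\{0,1\}^\ell$, and $\mathbf{SD}$ is statistical distance. A *source* is a distribution $W$ on $\{0,1\}^n$ that gives no point probability above $2^{-m}$. Throughout, $m\le n$ and $\ell\ge1$ are integers, and $0<\varepsilon,\delta<1/4$. An $M$-set is a subset of $\{0,1\}^n$ of size $M$.

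**Tail Bounds.** If $Y$ is a sum of independent $[0,1]$-valued variables, then
$$\Pr[Y\ge y]\le 2^{-y}\ \text{ for } y\ge 6\,\mathbf{E}Y,\qquad \Pr[Y\le \mathbf{E}Y/2]\le e^{-\mathbf{E}Y/8}.\tag{1}$$

**Extractors with Decoys.** Fix a metric $\mathsf{dis}$ on $\{0,1\}^n$.

**Definition 1.** An *$(m,\ell,t,\varepsilon)$-fuzzy extractor with $Q$ samples* consists of two procedures that do not depend on $W$. The randomized procedure $\mathsf{Gen}$ receives $w\leftarrow W$ and $Q-1$ further independent samples of $W$, and outputs $R\in\{0,1\}^\ell$ and $P$. The deterministic procedure $\mathsf{Rep}$ outputs a key or $\bot$. For every source $W$ we require:

1. *Correctness:* $\mathsf{Rep}(w',P)=R$ whenever $\mathsf{dis}(w,w')\le t$.
2. *Security:* $\mathbf{SD}((R,P),U_\ell\times P)\le\varepsilon$.

**Definition 2.** An unbounded adversary receives $(R,P)$ (*post-application*) or only $P$ (*pre-application*), and outputs $P'$. Let $w'$ be any random variable within distance $t$ of $w$. The extractor has *key robustness* $\delta$ if, for all sources, adversaries and $w'$,
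$$\Pr[\mathsf{Rep}(w',P')\notin\{R,\bot\}]\le\delta.$$
It has *strict robustness* $\delta$ if instead $\Pr[P'\ne P\text{ and }\mathsf{Rep}(w',P')\ne\bot]\le\delta$.

The usual model has $Q=1$. If the adversary has side information, then $W$, and hence the distribution of the decoys, must be conditioned on it. We require efficiency only where we say so.

## 3 The Robust Extractor with Decoys

The constructions in this section have $t=0$. We state the reduction to blocks for general $t$, because Section 5 reuses it.

**Starting point: a receiver who knows which seeds to distrust.** Let each seed $i$ define a key only on a sparse random set $A_i$ of secrets. If the adversary switches to seed $i$, then $w$ will probably fall outside $A_i$. The exception is a *heavy* seed, one for which $A_i$ contains a large part of the source. There are few heavy seeds, and $\mathsf{Gen}$ can identify them from its samples. But a warning written into $P$ would simply be erased.

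We put the warning into the choice of seed. Every seed *lists* some others, and $\mathsf{Gen}$ picks a seed that lists all the heavy ones. A helper string must display the set $T$ of secrets for which it is intended. It is refused if many points of $T$ share a key under some seed that lists its own. To substitute a heavy seed successfully, the adversary must display many of the candidates for $w$. These all share a key under the original seed, so the forgery is refused.

**Construction.** Let
$$1/p=\lceil 672/\delta\rceil,\qquad b=n/p,\qquad N=4nb .$$
A seed consists of a *name* in $[N]$, a *list* in $[N]^b$, and a *salt* in $\{0,1\}^{3n}$. There are $D=N^{b+1}2^{3n}$ seeds. Seed $i$ *lists* seed $j$ if the name of $j$ occurs in the list of $i$. Let $\mu$ be the least multiple of 4 for which
$$\theta:=84p\mu\ \ge\ 2\log D+n+3,$$
and put $M=2^\ell\mu/p$. Note that $\theta\le\delta\mu/8\le\mu/16$.

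Each seed $i$ has a fixed public function $f_i:\{0,1\}^n\to\{0,1\}^\ell\cup\{\bot\}$, chosen in the proof below. Its *cells* are the sets $C_{i,R}=f_i^{-1}(R)$ for $R\in\{0,1\}^\ell$, and $A_i$ is their union. A pair $(j,T)$ is *admissible* if $T\subseteq A_j$ and
$$|T\cap C_{i,R}|\le\theta\quad\text{for every } R \text{ and every } i\ne j \text{ that lists } j .$$

> $\mathsf{Rep}(w',P')$:
> 1. If $P'$ is an admissible pair $(j,T)$ and $w'\in T$, output $f_j(w')$.
> 2. If $P'=(\mathsf{plain},x)$ and $\mathsf{dis}(w',x)\le t$, output $0^\ell$.
> 3. Otherwise output $\bot$.

Step 2 is a rarely used fallback that makes correctness perfect.

A *block* is a helper string $P$ together with a set $T$, partitioned into $2^\ell$ nonempty parts $T_R$ of equal size, with two properties:

- $\mathsf{Rep}(w',P)=R$ whenever $w'$ is within distance $t$ of a point of $T_R$.
- For every $R$ and $P'$, at most a $\delta/2$ fraction of $T_R$ is within distance $t$ of some $w'$ with $\mathsf{Rep}(w',P')\notin\{R,\bot\}$.

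We will show that every $M$-set contains a block. Let $\eta=\min(\varepsilon,\delta/2)$ and $Q=\lceil 2M/\eta\rceil$.

> $\mathsf{Gen}(w;\text{ decoys})$:
> 1. Let $S$ be the set of values that occur exactly once among the $Q$ samples.
> 2. While $|S|\ge M$, remove a block from $S$, by a rule that uses only $S$ and fresh coins.
> 3. If $w$ lies in part $T_R$ of a removed block $(P,T)$, output $(R,P)$. Otherwise output $(0^\ell,(\mathsf{plain},w))$.

**Theorem 1.** *For a suitable choice of the functions $f_i$, this is an $(m,\ell,0,\varepsilon)$-fuzzy extractor with $Q$ samples and post-application key robustness $\delta$, provided that*
$$\ell\le m-\log n-3\log\tfrac1\delta-2\log\tfrac1{\min(\varepsilon,\delta)}-\log\log\tfrac n\delta-O(1).$$
*Both $Q$ and $|P|$ are at most $2^\ell\,\mathrm{poly}(n/\varepsilon\delta)$.*

We first show that blocks suffice.

**Lemma 1.** *Let $\mathsf{Rep}$ be any procedure that treats plain helper strings as in Step 2, and for which every $M$-set contains a block. If $2^m\ge4M/\eta^2$, then $(\mathsf{Gen},\mathsf{Rep})$ is an $(m,\ell,t,\varepsilon)$-fuzzy extractor with $\lceil 2M/\eta\rceil$ samples and post-application key robustness $\delta$.*

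*Proof.* Correctness is immediate. Given the multiset of samples and the coins, the blocks are fixed and $w$ is a uniformly random entry of the multiset. The probability that $w$ is repeated is at most $(Q-1)2^{-m}\le\eta/2$. The probability that it remains in $S$ after Step 2 is at most $M/Q\le\eta/2$. So the fallback has probability at most $\eta$.

**Extraction.** Condition also on $w$ lying in a particular block $(P,T)$. Then $w$ is uniform on $T$, so $R$ is exactly uniform. Hence the overall statistical distance is at most $\eta\le\varepsilon$.

**Post-Application Robustness.** Condition further on $R$ and on the adversary's coins. Now $P'$ is fixed and $w$ is uniform on $T_R$, so the adversary wins with probability at most $\delta/2$. Including the fallback gives $\delta/2+\eta\le\delta$. ∎

*Proof of Theorem 1.* We have $\log D=O(\frac n\delta\log\frac n\delta)$, and therefore $M=2^\ell\cdot O(n\delta^{-3}\log\frac n\delta)$. The hypothesis thus gives $2^m\ge4M/\eta^2$, and in particular $M\le2^n$ and $\ell\le n$. The bounds on $Q$ and $|P|$ follow as well. It remains to find a block in every $M$-set.

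Choose all values $f_i(x)$ independently, giving each key probability $p2^{-\ell}$ and $\bot$ probability $1-p$. A cell then meets a fixed $M$-set in $\mu$ points on average.

**Claim 1.** *With probability at least $6/7$, every $M$-set $S$ and every family $\mathcal F$ of pairs $(i,R)$ satisfy*
$$\sum_{(i,R)\in\mathcal F}|S\cap C_{i,R}|\le6\mu|\mathcal F|+nM .$$

The left side counts pairs $(i,x)$ with $x\in S$ and $(i,f_i(x))\in\mathcal F$. It is a sum of independent indicators with mean $\mu|\mathcal F|$. There are at most $2^{nM}$ sets $S$, and at most $(D2^\ell)^u$ families of size $u$. By (1), and since $6\mu\ge\theta$, the failure probability is at most
$$\sum_{u\ge1}(D2^{\ell}2^{-6\mu})^u\le\sum_{u\ge1}8^{-u}=1/7.$$

Next, let $S'$ be an $(M/2)$-set. Say that seed $j$ *fails on $S'$* if there are a *witness* $i\ne j$ and a key $R$ for which one of the following holds:

- (i) $|S'\cap C_{j,R}|<\mu/4$;
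- (ii) $|S'\cap A_i|\le14pM$, but $|S'\cap A_i\cap C_{j,R}|>\theta$;
- (iii) $|S'\cap C_{i,R}|\le12\mu$, but $|S'\cap C_{i,R}\cap A_j|>\theta$.

**Claim 2.** *With probability at least $3/4$, fewer than $3nM$ seeds fail on each $(M/2)$-set.*

Fix $S'$, $i\neq j$, $R$ and the function $f_i$. Over the choice of $f_j$, event (i) has probability at most $e^{-\mu/16}\le2^{-\theta}$. In (ii) and (iii), if the first inequality holds, then the triple intersection has mean at most $14p\mu=\theta/6$. So these events also have probability at most $2^{-\theta}$. Thus $j$ fails with witness $i$ with probability at most $3\cdot2^{\ell-\theta}\le1/(2D^2)$.

Suppose $3nM$ seeds fail, and choose a witness for each. Form a graph on these seeds by joining each one to its witness, if the witness is among them. Every subgraph has at most as many edges as vertices, and so has a vertex of degree at most 2. The graph is therefore 3-colorable. Hence some set $J$ of $nM$ failing seeds has all its witnesses outside $J$. (A similar decoupling is used for non-malleable extractors in [DW09].)

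There are at most $D^{2nM}$ choices of $J$ and its witnesses. For each choice, the failures are independent once the functions outside $J$ are fixed. The total probability is at most $D^{2nM}(2D^2)^{-nM}=2^{-nM}$. Summing over the at most $2^{nM/2}$ sets $S'$ proves Claim 2.

Fix functions satisfying both claims, and let $S$ be any $M$-set.

**Choosing the List.** Call a cell *crowded* if it contains more than $12\mu$ points of $S$. Let $Z$ be the sum of $|S\cap C_{i,R}|$ over crowded cells. Claim 1 gives $Z\le Z/2+nM$, so $Z\le2nM$.

Call $i$ *heavy* if $|S\cap A_i|>14pM$. The uncrowded cells of a seed hold at most $12\mu2^\ell=12pM$ points of $S$, so each heavy seed contributes more than $2pM$ to $Z$. There are thus at most $n/p=b$ heavy seeds. Let $L$ be a list containing all their names.

**Choosing the Name.** For a name $c$, let $S_c$ consist of the points of $S$ that lie in a crowded cell of a seed whose list contains $c$. Then
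$$\sum_c|S_c|\le bZ\le NM/2.$$
Choose $c$ with $|S_c|\le M/2$, and an $(M/2)$-set $S'\subseteq S\setminus S_c$.

**Choosing the Salt.** There are $2^{3n}>3nM$ seeds with name $c$ and list $L$. Let $j$ be one that does not fail on $S'$. Since (i) does not occur, we can choose $T_R\subseteq S'\cap C_{j,R}$ of size $\mu/4$ for each $R$. Let $T=\bigcup_RT_R$ and $P=(j,T)$.

To see that $P$ is admissible, suppose $i\ne j$ lists $j$. The crowded cells of $i$ miss $S'$, so every cell of $i$ has at most $12\mu$ points of $S'$. Since (iii) does not occur, it has at most $\theta$ points of $T$.

Finally, fix $R$ and $P'$, and count the $w\in T_R$ with $\mathsf{Rep}(w,P')\notin\{R,\bot\}$. A plain $P'$ gives at most one. For an admissible $P'=(i,T')$ there are three cases.

- If $i=j$, there are none, because $f_j(w)=R$.
- If $i\ne j$ and $j$ lists $i$, then admissibility of $P'$ gives $|T'\cap C_{j,R}|\le\theta$.
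- If $i\ne j$ and $j$ does not list $i$, then $i$ is not heavy. Since (ii) does not occur, $|T_R\cap A_i|\le\theta$.

The fraction is always at most $4\theta/\mu=336p\le\delta/2$. So $(P,T)$ is a block, and Lemma 1 applies. ∎

### 3.1 Making the Construction Explicit

Testing admissibility above requires a search over exponentially many seeds. If we settle for a constant fraction of the entropy, list decoding can replace this search. We use two known results.

*Non-malleable extractors* [Li23]. There is a constant $C$ with the following property. For $0<\alpha<1/2$ and $C\log\frac n\alpha\le\kappa\le n$, there are polynomial-time computable functions $E_i:\{0,1\}^n\to\{0,1\}^{\lfloor\kappa/4\rfloor}$, $i\in[D]$, where $D=\mathrm{poly}(n/\alpha)$ does not depend on $\kappa$. For every $X$ of min-entropy $\kappa$, every $\pi:[D]\to[D]$ without fixed points, and an independent uniform $Y\in[D]$,
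$$\mathbf{SD}\big((E_Y(X),E_{\pi(Y)}(X),Y),\,(U,E_{\pi(Y)}(X),Y)\big)\le\alpha ,$$
where $U$ is uniform and independent. Truncating the outputs preserves this property.

*List decoding* [GS99]. Given at most $q$ distinct points of $\mathbb F_q^2$, one can find in time $\mathrm{poly}(q)$ all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dq}$ of them.

**Construction.** In this subsection, let $1/\alpha=\lceil124\cdot2^\ell/\delta\rceil$ and $b=2D/\alpha$. Let $q$ be the least power of two with $q\ge b^5$, and let $\theta=31\alpha q$. Choose an integer $\kappa=O(\log\frac n\alpha)$ large enough that the $E_i$ exist and can be truncated to take values in $\mathbb F_q^2$. Put $M=2^\kappa$.

All polynomials below have degree at most $b+2$. The *name* of a polynomial is its coefficient of $x^2$, and its *list* consists of the $b$ higher coefficients. Say that $g$ *beats* $h$ if $g$ lists the name of $h$ and $h$ does not list the name of $g$. Two polynomials cannot beat each other. Since $q>b^2$, for any set of at most $b$ polynomials we can write down a $g$ that beats them all, leaving its two lowest coefficients free. (This is the domination property that Erdős [Erd63] studied for tournaments.)

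Let $G(j,T)$ be the set of polynomials whose graph contains more than $\theta$ points of the set $E_i(T)$ for some $i\ne j$. A helper string $(j,g,T)$ is *admissible* if $E_j$ maps $T$ injectively into the graph of $g$, and $g$ beats every member of $G(j,T)$. Since $\theta>\sqrt{(b+2)q}$, list decoding tests this condition.

Given an admissible $(j,g,T)$ and $w'\in T$, $\mathsf{Rep}$ outputs the first $\ell$ bits of the first coordinate of $E_j(w')$. Its other steps, and $\mathsf{Gen}$, are as before.

**Theorem 2.** *There is a constant $C'$ such that, if $m\ge C'(\ell+\log\frac n{\varepsilon\delta})$, this is an $(m,\ell,0,\varepsilon)$-fuzzy extractor with post-application key robustness $\delta$. The number of samples, the running time of $\mathsf{Rep}$, and the expected running time of $\mathsf{Gen}$ are $\mathrm{poly}(2^\ell n/\varepsilon\delta)$.*

*Proof.* **Post-Application Robustness.** Let $(j,g,T)$ and $(i,h,T')$ be admissible. If $i=j$, they give the same keys on $T\cap T'$. If $i\ne j$, then $|T\cap T'|\le\theta$, since otherwise $g$ and $h$ would beat each other. Now $\theta/(q2^{-\ell-1})\le\delta/2$. So any admissible helper string with exactly $q2^{-\ell-1}$ points per key gives a block. By Lemma 1, it suffices to find one efficiently in any $M$-set $S$.

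**Finding a Block.** Let $X$ be uniform on $S$, and let $\nu_i$ be the distribution of $E_i(X)$. Apply non-malleability to the map $\pi$ that gives each seed its worst partner. This yields a seed $j$ such that, for all $i\ne j$, the pair $(E_j(X),E_i(X))$ is $\alpha$-close to $U\times\nu_i$. We find $j$ by exhaustive search.

For $z\in\mathbb F_q^2$, let $S_z=S\cap E_j^{-1}(z)$. Let $\Delta_i(z)$ be the distance between $\nu_i$ and the distribution of $E_i(X)$ given $X\in S_z$, or 1 if $S_z$ is empty. By the triangle inequality, $\Delta_i$ has mean at most $2\alpha$ under $\nu_j$. Its mean under the uniform distribution is therefore at most $3\alpha$.

Call $z$ *$i$-light* if $\nu_i(z)\le1/(\alpha q)$. All but at most $\alpha q$ points are $i$-light. Let $G^*$ consist of the polynomials whose graph, for some $i\ne j$, contains $i$-light points of total $\nu_i$-mass at least $\alpha$. Two graphs share light mass at most $(b+2)/(\alpha q)\le\alpha^2/2$. If one $i$ contributed $2/\alpha$ polynomials, their graphs would together have mass at least $2-\binom{2/\alpha}{2}\alpha^2/2>1$. Hence $|G^*|\le b$.

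A *trial* starts from a set $G_0$ of at most $b$ polynomials. It chooses $g$ beating all of $G_0$, with the two lowest coefficients uniformly random. It then forms $T$ by drawing one point independently and uniformly from each nonempty $S_{(x,g(x))}$, $x\in\mathbb F_q$.

The values $g(x)$ are uniform and pairwise independent. By Chebyshev's inequality, except with probability $D/(\alpha^2q)\le b^{-3}$,
$$\sum_x\Delta_i(x,g(x))\le4\alpha q\quad\text{for all } i\ne j.$$
Fix such a $g$. At most $4\alpha q\le q2^{-\ell-1}$ of the sets $S_{(x,g(x))}$ are empty, so $T$ has at least $q2^{-\ell-1}$ points per key.

For $h\notin G^*$ and $i\ne j$, count the points of $T$ that $E_i$ sends to $i$-light points of the graph of $h$. This count has mean at most $5\alpha q$. By (1), all these counts are below $30\alpha q$, except with probability
$$Dq^{b+3}2^{-30\alpha q}\le q^{2b}2^{-60q/b}\le b^{-3}.$$
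Adding the at most $\alpha q$ points that are not light, we get $G(j,T)\subseteq G^*$. Call the trial *good* if neither exception occurs.

Start with $G_0=\emptyset$. If a good trial has $G(j,T)\subseteq G_0$, then $(j,g,T)$ is admissible, and discarding surplus points gives a block. Otherwise add $G(j,T)$ to $G_0$ and run another trial. Good trials keep $G_0\subseteq G^*$, so they can enlarge it at most $b$ times. We therefore obtain a block within $b+1$ trials with probability at least $1-2(b+1)b^{-3}\ge1/2$. If we do not, or if $G_0$ outgrows size $b$, we restart. ∎

## 4 Comparison with the Construction of [KR08]

The extractor of [KR08] uses one sample, has a helper string of at most $n$ bits, and is strictly robust. Ours gives up all three properties. We show that each must be given up to get substantially past $2m-n$ bits. The use of a random subset as the source follows [DW09].

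Let $t=0$ and $m\le n-2$. (The hypotheses of Theorems 3 and 4 force the latter, since $\ell\le m$.) Fix $\mathsf{Rep}$. Unless stated otherwise, $\mathsf{Gen}$ may now depend arbitrarily on $W$. Assume correctness, security $\varepsilon$ and pre-application key robustness $\delta$. Strict robustness implies the last condition.

Let $V_P=\{w:\mathsf{Rep}(w,P)\ne\bot\}$. Let $\Omega$ be the set of $w$ for which $\mathsf{Rep}(w,\cdot)$ can output at least two different keys.

**Lemma 2.** *Every $P$ has $|V_P|<2^{m+1}$, and $|\Omega|\ge2^{n-1}$.*

*Proof.* If $|V_P|\ge2^{m+1}$, let $W$ be uniform on $2^m$ points of $V_P$ on which $\mathsf{Rep}(\cdot,P)$ has the same first bit. Consider the adversary who always sends $P$. Robustness forces $R$ to have this first bit with probability at least $1-\delta>1/2+\varepsilon$, contradicting security. Similarly, if $2^{m+1}$ points lay outside $\Omega$, then $2^m$ of them would form a source on which the first bit of $R$ is constant. ∎

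From now on, $S$ is a random $2^m$-subset of $\Omega$ and $W$ is uniform on $S$. Any $r$ given points all lie in $S$ with probability at most $\rho^r$, where $\rho=2^{m-n+1}$. Given $P$, the key takes at most $|V_P\cap S|$ values. So for every $S$, security implies
$$\mathbf E\,|V_P\cap S|\ge(1-\varepsilon)2^\ell,\qquad\Pr\big[\,|V_P\cap S|<2^{\ell-1}\big]\le2\varepsilon<\tfrac12.\tag{2}$$

### 4.1 Why Many Decoys and Long Helper Strings Are Needed

**Theorem 3.** *Consider an $(m,\ell,0,\varepsilon)$-fuzzy extractor with pre-application key robustness $\delta$ and $\ell\ge2m-n+6$. Some helper string has length at least $2^{\ell-1}$, even if $\mathsf{Gen}$ knows $W$. If $\mathsf{Gen}$ sees $W$ only through $Q$ samples, then also $Q\ge2^{\ell-1}$.*

*Proof.* Let $r=2^{\ell-1}$. A fixed $P$ has $|V_P\cap S|\ge r$ with probability at most $(e2^{m+1}\rho/r)^r\le(e/8)^r$. There are fewer than $2^r$ strings of length below $r$. So for some $S$, all of them have $|V_P\cap S|<r$. By (2), $\mathsf{Gen}$ must use a longer string on this source.

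For the second statement, condition on the samples. Then $S$ is uniform among the $2^m$-subsets of $\Omega$ that contain them, and is independent of $P$. Hence
$$\mathbf E|V_P\cap S|\le Q+2^{m+1}\rho\le Q+2^{\ell-4}.$$
Now apply (2). ∎

Together with Theorem 1 and [DKRS06], this determines the value of a sample. The longest key obtainable from $Q$ samples with pre-application key robustness has length
$$\max\{2m-n,\ \min(m,\log Q)\}\pm O(\log\tfrac n{\varepsilon\delta}).$$

The entropy loss in Theorem 1 must also grow with $\log\frac1\delta$. For each $P$, at least half the keys have at most $2^{m-\ell+1}$ preimages in $S$, and $R$ is such a key with probability at least $1/2-\varepsilon>1/4$. An adversary who sees $(R,P)$ thus guesses $w$ with probability at least $2^{\ell-m-3}$. Since $w\in\Omega$, she can then force a different key. So post-application key robustness requires $\ell\le m-\log\frac1\delta+3$.

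### 4.2 Why Strict Robustness Gains Little

Our constructions are not strictly robust: deleting a decoy from $T$ goes unnoticed and leaves the key unchanged. This cannot be repaired. Strict robustness forces a few of the candidates for $w$ to determine the helper string, and so gives the remaining candidates too short a description.

**Theorem 4.** *An $(m,\ell,0,\varepsilon)$-fuzzy extractor with pre-application strict robustness $\delta$ has*
$$\ell<2m-n+4\delta(n-m)+7,$$
*even if $\mathsf{Gen}$ knows $W$ and helper strings have unbounded length.*

*Proof.* Suppose not. Call a set $X$ *identifying* if $X\subseteq V_P$ for exactly one $P$, and denote this string by $P_X$. Call a set $Y$ of size $r\ge2^{\ell-1}$ *compressible* if $2\delta r\ge1$ and $X\subseteq Y\subseteq V_{P_X}$ for some identifying $X$ of size $x=\lfloor2\delta r\rfloor+1$. In this case $x\le4\delta r$.

The expected number of compressible $r$-subsets of $S$ is at most
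$$\frac{2^{nx}}{x!}\cdot\frac{2^{(m+1)(r-x)}}{(r-x)!}\cdot\rho^r\le\left(\frac{2e}{r}\,2^{2m-n+2+4\delta(n-m)}\right)^r\le(e/8)^r .$$
Since $\sum_{r\ge1}(e/8)^r<1$, we can fix an $S$ with no compressible subset.

Let $\delta_P=\max_{P'\ne P}\Pr[W\in V_{P'}\mid P]$. Strict robustness gives $\mathbf E\,\delta_P\le\delta$. By Markov's inequality and (2), some $P$ of positive probability has $\delta_P\le2\delta$ and $r:=|V_P\cap S|\ge2^{\ell-1}$.

Let $X$ consist of the $\lfloor2\delta r\rfloor+1$ points of $V_P\cap S$ that are most likely given $P$. Their total probability exceeds $2\delta$, so no other helper string is accepted on all of them. Thus $X$ is identifying. No single point of $\Omega$ is identifying, so $|X|\ge2$ and hence $2\delta r\ge1$. Then $V_P\cap S$ is compressible, a contradiction. ∎

## 5 Tolerating Errors in Any Metric

Now let $w'$ differ from $w$, and suppose that every ball of radius $2t$ has at most $B$ points. Decoding with a forged helper string may move $w'$ by a further distance $t$. We must therefore control the neighborhood $X^+=\{y:\mathsf{dis}(y,X)\le2t\}$ of each cell $X$.

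We first choose a secure sketch in the sense of [DORS08]: a map $\mathsf{SS}:\{0,1\}^n\to\{0,1\}^k$, where $2B\le2^k<4B$. We call its fibers *classes*, and we need two properties:

- Distinct points of a class are more than $2t$ apart.
- Every ball of radius $2t$ contains at most $\omega=2n+2$ points of each class.

To obtain the map, process the points in order. Give each a random value not yet used within distance $2t$. At least $B$ values are always available, so a given ball receives a given value $\omega+1$ times with probability at most $\binom B{\omega+1}B^{-\omega-1}\le2^{-\omega}$. There are fewer than $2^{2n+2}$ pairs of a ball and a value, so some outcome works.

**Construction.** Modify the construction of Theorem 1 as follows. Each seed $i$ has a fourth component $s_i\in\{0,1\}^k$. The function $f_i$ is random as before on class $s_i$, and equals $\bot$ elsewhere. Set
$$1/p=\lceil672\omega^2/\delta\rceil,\quad b=n/p,\quad N=4\omega nb,\quad D=N^{b+1}2^{3n+k},\quad\theta=84\omega p\mu .$$
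As before, $\mu$ is the least multiple of 4 giving $\theta\ge2\log D+n+3$, and $M=2^\ell\mu/p$.

In the definition of admissibility, replace $C_{i,R}$ by $C_{i,R}^+$. Given an admissible $(j,T)$, $\mathsf{Rep}$ looks for $w^*\in T$ within distance $t$ of $w'$. There is at most one such point, because $T$ lies in one class. It outputs $f_j(w^*)$, or $\bot$ if there is none. $\mathsf{Gen}$ runs with $2^kM$ in place of $M$.

**Theorem 5.** *For any metric on $\{0,1\}^n$ whose balls of radius $2t$ have at most $B$ points, some choice of the $f_i$ gives an $(m,\ell,t,\varepsilon)$-fuzzy extractor with $2^\ell B\cdot\mathrm{poly}(n/\varepsilon\delta)$ samples and post-application key robustness $\delta$, provided that*
$$\ell\le m-\log B-O(\log\tfrac n{\varepsilon\delta}).$$
*The errors may depend arbitrarily on $w$ and on the adversary's actions.*

*Proof.* We have $M=2^\ell\,\mathrm{poly}(n/\delta)$, and every $2^kM$-set has $M$ points in one class. By Lemma 1, it suffices to find a block in each $M$-set $S$ contained in a class $s$.

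**The Two Claims.** For such sets, Claim 1 becomes
$$\sum_{(i,R)\in\mathcal F}|S\cap C_{i,R}^+|\le\omega(6\mu|\mathcal F|+nM).$$
Indeed, the left side is at most the sum of the weights $|S\cap\{x\}^+|$ over pairs $(i,x)$ with $(i,f_i(x))\in\mathcal F$. Each weight is at most $\omega$, and the weights in any one class total at most $\omega M$. After division by $\omega$, this is a sum of independent $[0,1]$-valued variables with mean at most $\mu|\mathcal F|$. The same union bound applies.

In Claim 2, consider only sets $S'$ within one class and seeds $j$ of that class. Witnesses may have any class. In (ii) and (iii), replace $A_i$ and $C_{i,R}$ by $A_i^+$ and $C_{i,R}^+$, and multiply $14pM$ and $12\mu$ by $\omega$. These neighborhoods depend only on $f_i$, and the relevant means are at most $14\omega p\mu=\theta/6$. So that proof is unchanged.

**Choosing the Seed.** Call $C_{i,R}$ crowded if $|S\cap C_{i,R}^+|>12\omega\mu$, and call $i$ heavy if $|S\cap A_i^+|>14\omega pM$. Define $Z$ and $S_c$ using the neighborhoods of crowded cells. Then $Z\le2\omega nM$, and each heavy seed contributes more than $2\omega pM$ to $Z$. So again there are at most $b$ heavy seeds, and $\sum_c|S_c|\le bZ\le NM/2$.

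Choose $L$, $c$, $S'$, $j$ and the sets $T_R$ as before, with $s_j=s$. The neighborhoods of crowded cells of seeds that list $j$ miss $S'$. Since (iii) does not occur, $(j,T)$ is admissible, and $\mathsf{Rep}$ returns $R$ on every $w'$ within distance $t$ of $T_R$.

**Post-Application Robustness.** Fix $R$ and an admissible $P'=(i,T')$. If $w\in T_R$ can lead to a wrong key, then $\mathsf{Rep}$ has decoded to some $w^*\in T'$ within distance $2t$ of $w$.

- If $i=j$, then $w^*$ and $w$ are in the same class. So $w^*=w$, and the key is correct.
- If $i\ne j$ and $j$ lists $i$, then $w^*\in T'\cap C_{j,R}^+$. This set has at most $\theta$ points, each within distance $2t$ of at most $\omega$ points of $T_R$.
- If $i\ne j$ and $j$ does not list $i$, then $i$ is not heavy and $w\in T_R\cap A_i^+$. Since (ii) does not occur, this set has at most $\theta$ points.

A plain $P'$ affects at most $\omega$ points of $T_R$. The affected fraction is therefore at most $4\omega\theta/\mu=336\omega^2p\le\delta/2$, and we have a block. ∎

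For the Hamming metric with $t\le n/4$, we have $\log B\le nH_2(2t/n)$, where $H_2$ is the binary entropy function. With decoys, every constant entropy rate thus supports key-robust extraction at some constant error rate.
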